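# The Brezis-Ekeland Principle without the Conjugate

Claude

*Autonomous unpublished manuscript*

We ask whether the conjugate energy can be removed from the discrete Brezis-Ekeland principle while retaining its error control. The setting is that of convex energies with initial slope at most one on an infinite-dimensional Hilbert space. We consider all functionals in which the energy enters through a nonnegatively weighted sum of its values, with arbitrary auxiliary variables. The least total weight allowing error control up to a tolerance $\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/2}))$ for the gradient flow. For a fixed number $N\ge2$ of uniform Euler steps it is of order $|\log\varepsilon|^{2N-2}$. The proofs rest on a sharp bound of order $M/\log^4M$ for the quadratic variation of the flow along $M$ decreasing energies, which is attained by nested Galerkin approximations.

Keywords: Gradient flow, Euler method, Brezis-Ekeland principle, weighted functionals, quasi-orthogonality

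2020 Mathematics Subject Classification: 47J35, 49S05, 65J08

## 1. Introduction

Let $H$ be a separable, infinite-dimensional, real Hilbert space, and let $\phi:H\to(-\infty,\infty]$ be convex and lower semicontinuous with $\phi(0)=0$. We consider the *gradient flow*

$$u'+\partial\phi(u)\ni0\quad\text{a.e. in }(0,1),\qquad u(0)=0,\tag{1}$$

and its *backward Euler scheme* with step $\tau=1/N$,

$$\delta e^n+\partial\phi(e^n)\ni0\quad\text{for }n=1,\dots,N,\qquad e^0=0,\tag{2}$$

where $\delta e^n=(e^n-e^{n-1})/\tau$. The $N$ inclusions in (2) amount to one convex minimum problem. Indeed, *Stefanelli* [19, Cor. 5.2] proved that the discrete Brezis-Ekeland functional

$$J_N(v)=\sum_{n=1}^N\tau\big(\phi(v^n)+\phi^*(-\delta v^n)+(\delta v^n,v^n)\big),\qquad v^0=0,$$

whose minimum is zero, satisfies

$$\max_n|v^n-e^n|^2\le2J_N(v).\tag{3}$$

Both $J_N$ and its coercive variant $K_N$ from [19] contain the conjugate $\phi^*$, which is rarely available in closed form. A single Euler step needs no conjugate, since $e^n$ minimizes $G(\cdot,e^{n-1})$, where

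$$G(x,y)=\frac{|x-y|^2}{2\tau}+\phi(x).$$

It is observed in [19, Sect. 2] that a global functional assembled from $G$ would have to weight earlier steps far more heavily than later ones.

Is this a defect of that particular construction, or the price of giving up $\phi^*$? If it is the latter, how large is the price?

We allow any unknowns, any term independent of $\phi$, and any finite sum of values of $\phi$ with nonnegative weights. We ask for (3) up to an additive error $\varepsilon^2$, for all energies with slope at most one at the origin. The answers are as follows.

> **(Euler scheme)** For fixed $N\ge2$, the least total weight is of order $|\log\varepsilon|^{2N-2}$. In particular, no finite weight gives (3) exactly, already for two steps.

> **(Gradient flow)** The logarithm of the least total weight is of order $\varepsilon^{-1/2}$.

In $2J_N$, by contrast, each of $\phi$ and $\phi^*$ carries total weight $2$, whatever $N$ is. Thus exponentially large weights are unavoidable once the conjugate is removed. For the flow, this remains true if the values of $\phi$ enter with arbitrary signs, or through a Lipschitz nonlinearity. On the other hand, the weighted sum of the functionals $G$ is far from optimal: for $N$ steps it needs weight at least of order $\varepsilon^{1-N}$.

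These results come from a duality. Small weights are possible precisely when the solution cannot oscillate much along decreasing, possibly random, sequences of energies. We determine the largest possible oscillation.

> **(Variation)** If $\phi_0\ge\dots\ge\phi_M$ vanish at the origin and have slope at most one there, their flows satisfy $\sum_k|u_k(t)-u_{k-1}(t)|^2\le CM/\log^4M$. The order is attained by nested Galerkin approximations of a single gradient flow.

Two limitations should be kept in mind. The lower bounds use the infinite dimension of $H$. The optimal functionals are obtained by a separation argument, and we do not propose them as numerical methods.

## 2. Primal principles

### 2.1. Setting and main results

Let $\mathcal C$ be the set of convex, lower semicontinuous $\phi:H\to(-\infty,\infty]$ such that

$$\phi(0)=0,\qquad\phi(x)\ge-|x|\quad\forall x\in H.$$

The inequality says that $\partial\phi(0)$ has an element of norm at most one. Any gradient flow on a bounded interval with constant forcing and initial datum in $D(\partial\phi)$ reduces to this case by translation and scaling.

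We write $u_\phi$ and $e_\phi$ for the solutions of (1) and (2), and $\widehat v$ for the piecewise affine interpolant of a vector $v$. The symbol $\|\cdot\|$ denotes the maximum norm over $[0,1]$ or over the nodes. For $\phi\in\mathcal C$ we shall use the classical estimates

$$|u_\phi'|\le1,\qquad|\delta e_\phi^n|\le1,\qquad\|u_\phi-\widehat e_\phi\|\le\tau.\tag{4}$$

See [2] for the first two. The third is due to *Nochetto, Savaré & Verdi* [17], and is recalled in [19, (23)]. The letters $c,C$ denote positive absolute constants, while $c_N,C_N$ may depend on $N$.

**Definition 2.1.** A *primal principle* consists of a set $Z$ and, for each $z\in Z$, a trajectory $v_z$ starting at $0$, a real number $D(z)$, a finite set $S_z\subset H$, and weights $w_z:S_z\to[0,\infty)$. None of these depends on $\phi$. Its functional is

$$F(z,\phi)=D(z)+\sum_{x\in S_z}w_z(x)\phi(x),$$

with the convention $0\cdot\infty=\infty$. Its *weight* is $\sup_z\sum_xw_z(x)$.

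The principle has *tolerance* $\varepsilon$ for the flow if, for every $\phi\in\mathcal C$, the value $F_*(\phi)=\inf_zF(z,\phi)$ is finite and

$$\|v_z-u_\phi\|^2\le F(z,\phi)-F_*(\phi)+\varepsilon^2\qquad\forall z\in Z.\tag{5}$$

Tolerance for the Euler scheme is defined in the same way, with discrete trajectories and with $e_\phi$ in place of $u_\phi$. The infima of the weights of such principles are denoted by $W(\varepsilon)$ and $W_N(\varepsilon)$, respectively.

The points of $S_z$ need not lie on $v_z$, their number is unrestricted, and the value $F_*(\phi)$ need not be known. For $N=1$, the functional $2G(\cdot,0)$ has weight $2$ and tolerance $0$.

**Theorem 2.2 (Gradient flow).** *For all sufficiently small $\varepsilon>0$,*

$$\exp(c\,\varepsilon^{-1/2})\le W(\varepsilon)\le\exp(C\varepsilon^{-1/2}).$$

**Theorem 2.3 (Euler scheme).** *Let $N\ge2$. For all $\varepsilon>0$ sufficiently small in terms of $N$,*

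$$c_N|\log\varepsilon|^{2N-2}\le W_N(\varepsilon)\le C_N|\log\varepsilon|^{2N-2}.$$

*In particular, no primal principle of finite weight has tolerance $0$.*

By interpolating the trajectories, doubling the functional, and using (4), we obtain

$$W\big(\sqrt{2\varepsilon^2+2\tau^2}\big)\le2W_N(\varepsilon).\tag{6}$$

Hence, for large $N$, even reproducing the Euler scheme to within its own discretization error $1/N$ requires weight $\exp(c\sqrt N)$.

The exponential lower bound does not depend on the additive form of $F$.

**Theorem 2.4 (General functionals).** *Let $F(z,\phi)$ be any real-valued functional defined for $z\in Z$ and Lipschitz continuous $\phi\in\mathcal C$. Assume that $F_*(\phi)$ is finite and (5) holds for these $\phi$. Assume also that there are compact sets $S_z\subset H$ such that*

$$|F(z,\phi)-F(z,\psi)|\le W\sup_{S_z}|\phi-\psi|\qquad\forall z,\phi,\psi.\tag{7}$$

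*Then $W\ge\exp(c\,\varepsilon^{-1/2})$, provided $\varepsilon>0$ is sufficiently small.*

Condition (7) admits signed weights, integrals of $\phi$ along continuous curves, and terms like the positive part in $K_N$.

**Theorem 2.5 (Variation).** *Let $M\ge2$ and let $\phi_0\ge\dots\ge\phi_M$ belong to $\mathcal C$. Then*

$$\sum_{k=1}^M|u_{\phi_k}(t)-u_{\phi_{k-1}}(t)|^2\le\frac{CM}{\log^4M}\qquad\forall t\in[0,1].\tag{8}$$

*Conversely, for every $M\ge2$ there are a Lipschitz continuous $\Phi\in\mathcal C$ and closed subspaces $H_0\subset\dots\subset H_M$ such that the gradient flows $u_k$ of $\Phi|_{H_k}$ satisfy*

$$|u_k(1)-u_{k-1}(1)|\ge\frac{c}{\log^2M}\qquad\text{for }k=1,\dots,M.$$

### 2.2. The weighted incremental functional

For comparison, let $N\ge2$ and suppose that $\sum_nw_nG(v^n,v^{n-1})$, with $w_n>0$, has tolerance $\varepsilon$ for the Euler scheme. Take $\phi=-(p,\cdot)$ with $|p|=1$, and put $s_n=\sum_{j\ge n}w_j$. The minimizer satisfies $\delta v^n=(s_n/w_n)p$, whereas $\delta e^n=p$. Therefore

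$$\sum_{n<N}\frac{s_{n+1}}{s_n}\le\sum_{n<N}\frac{s_{n+1}}{w_n}\le N\varepsilon.$$

The arithmetic-geometric mean inequality gives $s_N/s_1\le3\varepsilon^{N-1}$. Letting $|v^N|\to\infty$ in (5) gives $s_N=w_N\ge2\tau$. The total weight is thus at least $\frac2{3N}\varepsilon^{1-N}$. Theorem 2.3 replaces each factor $1/\varepsilon$ by $|\log\varepsilon|^2$.

### 2.3. Related work

The variational principle originates with *Brezis & Ekeland* [3] and *Nayroles* [15]. Its discrete form appears in *Lemaire* [12] and in [19], and a metric version is given in [1]. The weighted energy-dissipation functionals of *Mielke & Ortiz* [13] and *Mielke & Stefanelli* [14] avoid $\phi^*$ by means of exponential weights in time. The classical obstruction to variational principles for dissipative equations is the lack of symmetry of their linearization, see *Finlayson & Scriven* [8]. That argument concerns exact Euler-Lagrange equations. We know of no earlier quantitative bound covering approximate principles with arbitrary auxiliary variables.

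Estimates like (8) are known as *quasi-orthogonality* in the theory of adaptive methods. *Feischl* [6] proved a bound of order $M^{1-\delta}$, relative to the squared initial error, for uniformly inf-sup stable linear problems (see also *Gantumur* [9]). *Feischl & Niederkofler* [7] extended it to nonlinear problems, including strongly monotone Lipschitz ones. Theorem 2.5 requires no continuity of $\partial\phi$ and is normalized by the initial slope. It shows that no power of $M$ can be gained uniformly over convex gradient flows. The logarithms in Theorem 2.3 are akin to those of triangular truncation [11], which is also the tool used in [6].

Several devices below are borrowed. Lemma 3.1 starts from a convexity inequality of the kind familiar for fractional derivatives [5]. Section 4 follows the method of *Pisier* [18] and *Burkholder* [4] for turning martingale inequalities into convex or concave functions. Section 5 uses interpolation by supporting affine functions, as in [20]. The counting argument of Section 6 is analogous to those bounding the power of optimization by the range of the objective [10]. The adaptive choice of directions there goes back to *Nemirovski & Yudin* [16].

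## 3. Variation along decreasing energies

### 3.1. The basic inequality

For the construction in Section 4 we need sequences which decrease only on average. Put

$$\mathcal C'=\{\phi-s:\ \phi\in\mathcal C,\ 0\le s\le1\}.$$

A *chain of length $M$* is a sequence $\phi_0,\dots,\phi_M$ of $\mathcal C'$-valued random variables, adapted to a filtration $(\mathcal F_k)$, such that

$$\mathbb E[\phi_k\,|\,\mathcal F_{k-1}]\le\phi_{k-1}\quad\text{pointwise on }H.$$

The probability space $\Omega$ is finite, with no points of probability zero, and $\mathcal F_0$ need not be trivial. We abbreviate $e_k=e_{\phi_k}$ and $u_k=u_{\phi_k}$, and define

$$Q_N(M)=\sup\ \sum_{k=1}^M\mathbb E|e_k^n-e_{k-1}^n|^2,$$

where the supremum runs over all chains of length $M$ and all $n\le N$. Repeating the last term of a chain shows that $Q_N$ is nondecreasing.

Fix a chain and set $m=M+1$. We regard the index $k$ as a continuous variable, by defining $y^n:\mathbb R\to L^2(\Omega;H)$ as

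$$y^n(a)=e_k^n\ \text{ for }\frac km\le a<\frac{k+1}m,\ \ 0\le k\le M,\qquad y^n(a)=0\ \text{ for }a\notin[0,1).$$

Let $Y^n$ be its unitary Fourier transform, with values in the complexification of $L^2(\Omega;H)$. By (4),

$$Y^0=0,\qquad\|Y^n\|_{L^2}\le1,\qquad\|Y^n-Y^{n-1}\|_{L^2}\le\tau.\tag{9}$$

Let $\nu$ be a positive measure on $(0,\infty)$ with $\int\min(h,1)^\beta\,d\nu<\infty$ for some $\beta\in(0,1)$. Set

$$R(\omega)=\int(1-\cos\omega h)\,d\nu,\qquad I(\omega)=\Big|\int\sin\omega h\,d\nu\Big|,\qquad[\nu]=\int\min(h,1)\,d\nu,$$

and

$$A_n=\int_{\mathbb R}R\,|Y^n|^2\,d\omega=\frac12\int\|y^n-y^n(\cdot-h)\|_{L^2}^2\,d\nu(h).\tag{10}$$

**Lemma 3.1.** *With $\Delta=Y^{n-1}-Y^n$, one has*

$$A_n\le A_{n-1}+\int_{\mathbb R}\big(2I\,|\Delta|\,|Y^{n-1}|-R\,|\Delta|^2\big)\,d\omega+4\tau[\nu].\tag{11}$$

*Proof.* Let $E_k=\mathbb E\phi_k(e_k^n)$. The Euler scheme decreases the energy and stays in the unit ball, so $-2\le E_k\le0$. For $j\le k$ the vector $e_j^n$ is $\mathcal F_j$-measurable, whence $\mathbb E\phi_k(e_j^n)\le E_j$. The subgradient inequality in (2) therefore gives

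$$\mathbb E(e_k^{n-1}-e_k^n,\ e_k^n-e_j^n)\ge\tau(E_k-E_j).$$

As $\phi_k(0)\le0$, this also holds for $j<0$ if we set $e_j^n=0$ and $E_j=0$. Let $E(a)$ be the step function associated with $(E_k)$. Integrating in $a\in[0,1)$, we find for every $h>0$ that

$$\big(y^{n-1}-y^n,\ y^n-y^n(\cdot-h)\big)_{L^2}\ge\tau\int_{1-h}^1E(a)\,da\ge-2\tau\min(h,1).$$

We apply Plancherel's theorem and integrate with respect to $\nu$. Fubini's theorem applies, because $|Y^n|$ and $|\Delta|$ are bounded and $O(|\omega|^{-1})$, while $\int|1-\mathrm e^{\mathrm i\omega h}|\,d\nu=O(1+|\omega|^\beta)$. We obtain

$$\int_{\mathbb R}\big(R\operatorname{Re}\langle\Delta,Y^n\rangle+I\,|\operatorname{Im}\langle\Delta,Y^n\rangle|\big)\,d\omega\ge-2\tau[\nu].$$

It remains to insert the identities

$$2\operatorname{Re}\langle\Delta,Y^n\rangle=|Y^{n-1}|^2-|Y^n|^2-|\Delta|^2,\qquad\operatorname{Im}\langle\Delta,Y^n\rangle=\operatorname{Im}\langle\Delta,Y^{n-1}\rangle.\qquad\square$$

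Wherever $R>0$, the integrand in (11) is at most $(I^2/R)|Y^{n-1}|^2$. We now make two choices of $\nu$.

### 3.2. A fixed number of steps

**Lemma 3.2.** *For $M\ge7$, one has $Q_N(M)\le C\log^{2N-2}(M+1)$.*

*Proof.* Take $d\nu=h^{-1-\alpha}dh$ with $0<\alpha<1$. Then $I=\tan(\pi\alpha/2)R$ and $[\nu]=1/(\alpha(1-\alpha))$. By (11),

$$A_n\le\cos^{-2}(\pi\alpha/2)A_{n-1}+4\tau[\nu].$$

Since $A_0=0$, it follows that $A_n\le4[\nu]\cos^{2-2N}(\pi\alpha/2)$.

Put $\Theta=\sum_k\mathbb E|e_k^n-e_{k-1}^n|^2$. For $h\le1/m$ we have $\|y^n-y^n(\cdot-h)\|_{L^2}^2\ge h\Theta$. Hence (10) gives $A_n\ge\Theta\,m^{\alpha-1}/(2(1-\alpha))$, and so

$$\Theta\le8\alpha^{-1}m^{1-\alpha}\cos^{2-2N}(\pi\alpha/2).$$

Choose $\alpha=1-1/\log m\ge1/2$. Then $m^{1-\alpha}=\mathrm e$ and $\cos(\pi\alpha/2)\ge1/\log m$. $\square$

### 3.3. The gradient flow

**Lemma 3.3.** *For every chain of length $M\ge2$ and every $t\in[0,1]$,*

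$$\sum_{k=1}^M\mathbb E|u_k(t)-u_{k-1}(t)|^2\le\frac{CM}{\log^4M}.$$

*Consequently, $Q_N(M)\le CM(\log^{-4}M+N^{-2})$.*

*Proof.* Let $Y_t$ be the Fourier transform of the step function built from $u_0(t),\dots,u_M(t)$. For $\ell\ge0$ define the nonincreasing function

$$p(\ell)=\sup_t\|Y_t\|_{L^2(|\omega|\ge\exp\ell)}\le1.$$

We shall prove that $p(\ell)\le C\ell^{-2}$, using a different time-step in each range of frequencies.

Given $\ell\ge0$ and $L\ge1$, put $h_0=\exp(-\ell-L)$ and take

$$d\nu=h^{-1}\log(h_0/h)\,dh\quad\text{on }(0,h_0).$$

Then $[\nu]=h_0$ and, with $s=|\omega|h_0$,

$$R=\int_0^s\frac{d\sigma}\sigma\int_0^\sigma\frac{1-\cos x}x\,dx,\qquad I=\int_0^s\frac{d\sigma}\sigma\int_0^\sigma\frac{\sin x}x\,dx.$$

These are positive continuous functions of $s>0$. They behave like $s^2/8$ and $s$ at zero, and like $\frac12\log^2s$ and $\frac\pi2\log s$ at infinity. Thus

$$R\ge c\log^2(1+s),\qquad I\le C\log(1+s).$$

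Let $N$ be arbitrary. On $|\omega|\ge\exp\ell$ we bound the integrand in (11) by $C|Y^{n-1}|^2$. By (4), this region contributes at most $C(p(\ell)+\tau)^2$. On its complement $I\le C\exp(-L)$, so by (9) the contribution is at most $C\tau\exp(-L)$. Summing over the steps gives

$$A_n\le CN(p(\ell)+\tau)^2+C\exp(-L)\qquad\text{for all }n\le N.$$

Now $R\ge cL^2$ on $|\omega|\ge\exp(\ell+2L)$. Moreover, by (4), each $Y_t$ lies within distance $\tau$ in $L^2$ of a convex combination of two consecutive $Y^n$. Hence, for an absolute constant $C_1\ge1$,

$$p(\ell+2L)\le\frac1N+\frac{C_1}L\Big(\sqrt N\Big(p(\ell)+\frac1N\Big)+\exp(-L/2)\Big).\tag{12}$$

Put $B=48C_1$ and $\ell_j=2B(2^j-1)$. We claim that $p(\ell_j)\le4^{-j}$. This is clear for $j=0$. If it holds for $j$, use (12) with $N=4^{j+2}$ and $L=B2^j$. Since $\exp(-L/2)\le1/L\le2^{-j}$, we get

$$p(\ell_{j+1})\le4^{-j}\Big(\frac1{16}+\frac{9C_1}B\Big)=4^{-j-1}.$$

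The claim follows, and with it $p(\ell)\le C\ell^{-2}$.

Finally,

$$\frac1m\sum_{k=1}^M\mathbb E|u_k(t)-u_{k-1}(t)|^2\le\int_{\mathbb R}|1-\mathrm e^{\mathrm i\omega/m}|^2|Y_t|^2\,d\omega\le4p(\ell)^2+\frac{\exp(2\ell)}{m^2}.$$

Taking $\ell=\frac12\log m$ proves the first assertion. The second follows from (4). $\square$

For deterministic chains, Lemma 3.3 is estimate (8).

## 4. Construction of the principles

### 4.1. From variation to weights

**Proposition 4.1.** *Let $N,M\ge1$ and let $Q>0$ satisfy $Q\ge Q_N(2M)$. Then there is a primal principle for the Euler scheme with weight at most $2NQ$ and tolerance $(8Q/M)^{1/2}$.*

*Proof.* We build a bounded, increasing, concave function of the energy and take $F$ from its tangent planes.

*Step 1: A concave function.* Let $\mathcal G$ be the convex set of all functions $g:H\to(-\infty,\infty]$ which majorize some element of $\mathcal C'$. For $g\in\mathcal G$ and $0\le r\le2M$, set

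$$U_r^n(g)=\sup\Big\{\sum_{k=1}^r\mathbb E|e_k^n-e_{k-1}^n|^2:\ (\phi_k)\text{ is a chain of length }r,\ \mathbb E\phi_0\le g\Big\}.$$

This function is nondecreasing in $g$ and takes values in $[0,Q]$. It is concave, since two chains can be mixed by a coin toss included in $\mathcal F_0$.

Let $\phi,\psi\in\mathcal C$ and $\mu=(\phi+\psi)/2$. Consider a chain which starts at $\mu$, moves to $\phi$ or $\psi$ with equal probabilities, and then continues with a chain admissible for $U_r^n(\phi)$ or $U_r^n(\psi)$, respectively. It has length $r+2$, and its first step contributes at least $\frac14|e_\phi^n-e_\psi^n|^2$. Therefore

$$U_{r+2}^n(\mu)\ge\tfrac12U_r^n(\phi)+\tfrac12U_r^n(\psi)+\tfrac14|e_\phi^n-e_\psi^n|^2.\tag{13}$$

Define

$$U=\sum_{n=1}^N\frac1M\sum_{r=0}^{M-1}U_{2r}^n,\qquad\text{so that}\quad0\le U\le NQ.$$

For an index $n$ maximizing $|e_\phi^n-e_\psi^n|$, average (13) over the lengths $0,2,\dots,2M-2$. The shift in the length costs at most $Q/M$. For the other indices use concavity. This gives

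$$U(\mu)\ge\tfrac12U(\phi)+\tfrac12U(\psi)+\tfrac14\|e_\phi-e_\psi\|^2-Q/M.\tag{14}$$

*Step 2: Reduction to finitely many values.* For finite $S\subset H$, let $\phi^S$ equal $\phi$ on $S$ and $\infty$ elsewhere. The number $U(\phi^S)$ does not increase when $S$ is enlarged. Put

$$V(\phi)=\inf_SU(\phi^S).$$

We claim that (14) holds with $V$ in place of $U$.

Let $S$ contain all nodes of $e_\phi$ and $e_\psi$, including $0$. The convex envelope $\widetilde\phi$ of $\phi^S$ is polyhedral, hence lower semicontinuous, and $\phi\le\widetilde\phi\le\phi^S$. Thus $\widetilde\phi\in\mathcal C$ and $\partial\phi(x)\subset\partial\widetilde\phi(x)$ for $x\in S$, so that $e_{\widetilde\phi}=e_\phi$. Moreover $U(\widetilde\phi)=U(\phi^S)$, because the convex function $\mathbb E\phi_0$ lies below $\phi^S$ exactly when it lies below $\widetilde\phi$. The same holds for $\psi$.

Since $\mu^S\ge(\widetilde\phi+\widetilde\psi)/2$, inequality (14) for $\widetilde\phi$ and $\widetilde\psi$ yields

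$$U(\mu^S)\ge\tfrac12V(\phi)+\tfrac12V(\psi)+\tfrac14\|e_\phi-e_\psi\|^2-Q/M.$$

Taking the infimum over $S$ proves the claim.

*Step 3: Tangent planes.* We take $\mathcal C$ itself as the index set $Z$. For $\psi\in Z$ let $v_\psi=e_\psi$, and choose a finite set $S=S_\psi$ with $0\in S\subset D(\psi)$ and

$$U(\psi^S)\le V(\psi)+Q/M.$$

Identify $\mathbb R^S$ with the functions that are finite on $S$ and infinite elsewhere. The convex set $\mathcal G\cap\mathbb R^S$ contains all $g\in\mathbb R^S$ with $g\ge\psi^S-1$, so $\psi^S$ is an interior point. Hence the restriction of $U$ to this set has a supergradient $w\in\mathbb R^S$ at $\psi^S$. Monotonicity gives $w\ge0$, and

$$\sum_{x\in S}w(x)\le U(\psi^S)-U(\psi^S-1)\le NQ.$$

Define

$$F_0(\psi,\phi)=U(\psi^S)+\sum_{x\in S}w(x)\big(\phi(x)-\psi(x)\big).$$

Then $F_0(\psi,\phi)\ge U(\phi^S)\ge V(\phi)$ for all $\phi\in\mathcal C$. Testing with $\psi=\phi$, we see that

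$$V(\phi)\le\inf F_0(\cdot,\phi)\le V(\phi)+Q/M.$$

Since $F_0$ is affine in its second argument, Step 2 gives

$$\begin{aligned}F_0(\psi,\phi)&=2F_0(\psi,\mu)-F_0(\psi,\psi)\ge2V(\mu)-V(\psi)-Q/M\\&\ge V(\phi)+\tfrac12\|e_\phi-e_\psi\|^2-3Q/M.\end{aligned}$$

The functional $F=2F_0$ has the required weight and tolerance. $\square$

**Remark 4.2.** Replace $Z$ by the set of finitely supported probability measures on $Z$, and average $F$ and $v_z$. This preserves the weight, the infimum, and (5). The principles may therefore be taken to be convex minimum problems, with the trajectory depending affinely on the unknown.

### 4.2. The upper bounds

For Theorem 2.3, take $M=\lceil\varepsilon^{-3}\rceil$. By Lemma 3.2 we may use $Q=C_N|\log\varepsilon|^{2N-2}$ in Proposition 4.1. For small $\varepsilon$ we have $8Q/M\le\varepsilon^2$, and the upper bound follows.

For Theorem 2.2, take $M=\lceil\exp\sqrt N\rceil$. By Lemma 3.3 we may use $Q=CM/N^2$. Proposition 4.1 and (6) give $W(C_2/N)\le C\exp\sqrt N$ for an absolute constant $C_2$. We conclude by choosing $N=\lceil C_2/\varepsilon\rceil$.

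## 5. Extremal sequences

We identify $H$ with $L^2(0,1)\times X$, where $X=L^2(0,\infty;\mathbb C)$ carries the real scalar product $\operatorname{Re}\int f\bar g$. The energies will be indexed by $a\in[1/2,1]$, and $1_a$ denotes the characteristic function of $(0,a)$.

The first component provides a reserve of convexity. Let $q(y)=\frac12\int_0^1(y^2-y)$. For $b\le a$ and real numbers $\chi,\widetilde\chi$, expanding the square gives

$$q(\widetilde\chi1_b)-q(\chi1_a)+\big((\tfrac12-\chi)1_a,\ \widetilde\chi1_b-\chi1_a\big)=\frac b2(\widetilde\chi-\chi)^2+\frac{a-b}2\chi^2.\tag{15}$$

The oscillations take place in the second component. Throughout, $a_k=\frac12+\frac k{2M}$ for $k=0,\dots,M$.

### 5.1. The gradient flow

**Lemma 5.1.** *For every $M\ge2$ there are $1$-Lipschitz energies $\phi_0\ge\dots\ge\phi_M$ in $\mathcal C$ whose flows satisfy $|u_k(1)-u_{k-1}(1)|\ge c/\log^2M$ for all $k$.*

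*Proof. Step 1: Diverging curves.* For $r\ge0$ define $\gamma_a(r)\in X$ by

$$\gamma_a(r)(\omega)=\exp\big(-\mathrm ir-\tfrac r2-\tfrac12\mathrm e^{-r}\omega+\mathrm ia\omega\big).$$

Up to a rotating phase, these are the Fourier transforms of normalized Szegő kernels of a half-plane, at points approaching the boundary. For $b\le a$ put $\theta=\mathrm e^{-r}\omega$ and $\sigma=(a-b)\mathrm e^r$. Then

$$\gamma_a'=\Big(-\mathrm i+\frac{\theta-1}2\Big)\gamma_a,\qquad\gamma_a\overline{\gamma_b}\,d\omega=\mathrm e^{-(1-\mathrm i\sigma)\theta}\,d\theta.$$

Integration in $\theta$ gives $|\gamma_a|=1$, $|\gamma_a'|+|\gamma_a''|\le C$, and

$$|\gamma_a-\gamma_b|^2=\frac{2\sigma^2}{1+\sigma^2},\qquad|\gamma_a'-\gamma_b'|\le C\min(\sigma,1)\le C|\gamma_a-\gamma_b|,\tag{16}$$

$$(\gamma_a',\gamma_b-\gamma_a)=\frac\sigma{1+\sigma^2}-\frac{\sigma^2}{(1+\sigma^2)^2}\ge0.\tag{17}$$

So nearby curves separate exponentially fast, while the rotation of the phase produces the sign in (17).

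*Step 2: Rescaling.* Fix a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta(0)=\zeta'(0)=0$ and $\zeta=1$ on $[1,\infty)$. Let $\kappa=\log(2M)\ge1$ and $\rho>0$, and set

$$\eta_a(t)=\rho\,\zeta(\kappa t)\,\mathrm e^{-t}\gamma_a(\kappa t),\qquad0\le t\le1.$$

The norm $|\eta_a'(t)|$ does not depend on $a$. We have $|\eta_a'|\le C\rho\kappa$ and $|\eta_a''|\le C\rho\kappa^2$.

For fixed $b\le a$ and $t$, consider

$$g(s)=\big(\eta_a'(t),\eta_b(s)-\eta_a(t)\big)-\int_t^s|\eta_b'|^2.$$

We claim that

$$g(s)\ge-C\rho^2\kappa^4\big((s-t)^2+(a-b)t^2\big)\qquad\forall s\in[0,1].\tag{18}$$

Observe that $g'(t)=(\eta_a'(t)-\eta_b'(t),\eta_b'(t))$ and $|g''|\le C\rho^2\kappa^3$.

Suppose first that $\kappa t\ge1$, and put $d=|\eta_a(t)-\eta_b(t)|$. Then $\eta_a'(t)=-\eta_a(t)+\rho\kappa\mathrm e^{-t}\gamma_a'(\kappa t)$. By (17) and $|\eta_a|=|\eta_b|$, we have $g(t)\ge d^2/2$. By (16), we have $|g'(t)|\le C\rho\kappa^2d$. Taylor's formula gives

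$$g(s)\ge\tfrac12d^2-C\rho\kappa^2d\,|s-t|-C\rho^2\kappa^3(s-t)^2\ge-C\rho^2\kappa^4(s-t)^2.$$

Suppose now that $\kappa t\le1$. Then $\sigma\le3(a-b)$. Since $\zeta(r)\le Cr^2$ and $|\zeta'(r)|\le Cr$, at time $t$ we have

$$|\eta_a'|\le C\rho\kappa^2t,\qquad|\eta_a-\eta_b|+|\eta_a'-\eta_b'|\le C\rho\kappa^2t(a-b).$$

Hence $|g(t)|+|g'(t)|\le C\rho^2\kappa^4t^2(a-b)$, and Taylor's formula again gives (18).

*Step 3: The energies.* Let $\chi(t)=\frac12(1-\mathrm e^{-t})$. On $[0,1]$ it satisfies $\chi'=\frac12-\chi\in[\frac16,\frac12]$ and $\chi(t)\ge t/4$. Define

$$u_a(t)=\big(\chi(t)1_a,\eta_a(t)\big),\qquad E_a(t)=q(\chi(t)1_a)-\int_0^t|\eta_a'|^2,$$

and the affine functions

$$l_{a,t}(x)=E_a(t)-\big(u_a'(t),x-u_a(t)\big).$$

For $b\le a$, identity (15) gives

$$E_b(s)-l_{a,t}(u_b(s))=\frac b2(\chi(s)-\chi(t))^2+\frac{a-b}2\chi(t)^2+g(s).$$

Choose $\rho=c_0\kappa^{-2}$ with a small absolute constant $c_0$. Then $|u_a'|\le1$ and, by (18),

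$$l_{a,t}(u_b(s))\le E_b(s)\qquad\text{for }b\le a\text{ and }s,t\in[0,1],\tag{19}$$

with equality when $(a,t)=(b,s)$.

The convex functions $\phi_b=\sup\{l_{a,t}:a\ge b,\ 0\le t\le1\}$ are therefore finite, $1$-Lipschitz, and nonincreasing in $b$. They satisfy

$$\phi_b(u_b(s))=E_b(s),\qquad-u_b'(s)\in\partial\phi_b(u_b(s)).$$

Since $u_b(0)=0$ and $E_b(0)=0$, we have $\phi_b\in\mathcal C$, and $u_b$ is its flow.

Finally, take $b=a_0,\dots,a_M$. For consecutive parameters and $t=1$ we have $\sigma=1$. By (16), the corresponding flows are at distance at least $\rho/\mathrm e$. $\square$

### 5.2. Galerkin approximations

We now realize the curves $u_k=u_{a_k}$ as Galerkin approximations. Let $f_k=\sqrt{2M}\,(1_{a_k}-1_{a_{k-1}},0)$ for $1\le k\le M$, and $f_{M+1}=0$. The vectors $f_1,\dots,f_M$ are orthonormal. Put

$$H_0=\mathbb R1_{a_0}\times X,\qquad H_k=H_0\oplus\operatorname{span}(f_1,\dots,f_k).$$

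Then $u_k$ takes values in $H_k$.

**Lemma 5.2.** *There is $\Phi\in\mathcal C$, with Lipschitz constant at most $1+8\sqrt{2M}$, such that $u_k$ is the gradient flow of $\Phi|_{H_k}$ for every $k$.*

*Proof.* Set

$$\Phi(x)=\sup_{0\le k\le M,\ 0\le t\le1}\Big(l_{a_k,t}(x)-8\sqrt{2M}\,(f_{k+1},x)\Big),$$

and evaluate each term at $x=u_j(s)$. If $j\le k$, the added part vanishes and (19) bounds the term by $E_{a_j}(s)$. If $j>k$, the added part equals $-8\chi(s)\le-2s$. Since $|u_j(s)|\le s$, we also have

$$l_{a_k,t}(u_j(s))\le\phi_{a_k}(u_j(s))\le s,\qquad E_{a_j}(s)=\phi_{a_j}(u_j(s))\ge-s.$$

So the term is again at most $E_{a_j}(s)$.

The supremum is thus attained at $(k,t)=(j,s)$. As $f_{j+1}\perp H_j$, the vector $-u_j'(s)$ is a subgradient of $\Phi|_{H_j}$ at $u_j(s)$. Finally, $\Phi(0)=0$ and $\Phi\ge l_{a_M,0}\ge-|\cdot|$. $\square$

This completes the proof of Theorem 2.5.

### 5.3. The Euler scheme

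**Lemma 5.3.** *Let $N\ge2$ and let $M$ be sufficiently large in terms of $N$. There are $1$-Lipschitz energies $\phi_0\ge\dots\ge\phi_M$ in $\mathcal C$ such that*

$$\sum_{k=1}^M|e_k^N-e_{k-1}^N|^2\ge c_N\log^{2N-2}M.$$

*Proof.* Let $\beta_1=1$ and $\beta_n=\beta_{n-1}/(2\pi(n-1))$. Define $\eta_a^0=0$ and

$$\eta_a^n(\omega)=\beta_n(-\mathrm i)^n\,\mathrm e^{\mathrm ia\omega}\,\frac{\log^{n-1}\omega}\omega\ \text{ for }\omega>1,\qquad\eta_a^n(\omega)=0\ \text{ otherwise}.$$

The substitution $x=h\omega$ shows that, for integers $p\ge0$ and $h\downarrow0$,

$$\Gamma_p(h):=\int_1^\infty\frac{1-\cos h\omega}{\omega^2}\log^p\omega\,d\omega\sim\frac\pi2\,h|\log h|^p,$$

$$\Sigma_p(h):=\int_1^\infty\frac{\sin h\omega}{\omega^2}\log^p\omega\,d\omega\sim\frac{h|\log h|^{p+1}}{p+1}.$$

For $h=a-b>0$ and $n\ge2$ we obtain

$$(\eta_a^n-\eta_a^{n-1},\eta_a^n-\eta_b^n)=\beta_n^2\Gamma_{2n-2}(h)-\beta_n\beta_{n-1}\Sigma_{2n-3}(h)\sim-\frac\pi2\beta_n^2\,h|\log h|^{2n-2}.$$

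This quantity is bounded, and it is negative for small $h$. For $n=1$ the scalar product equals $\Gamma_0(h)\le\pi h/2$. Consequently,

$$(\eta_a^n-\eta_a^{n-1},\eta_a^n-\eta_b^n)\le C_N(a-b)\qquad\text{for }b\le a,\ 1\le n\le N.\tag{20}$$

Let $\chi^n=\frac12(1-(1+\tau)^{-n})$, so that $\delta\chi^n=\frac12-\chi^n$. Put $e_a^n=(\chi^n1_a,\rho\eta_a^n)$ and, for $n\ge1$,

$$l_{a,n}(x)=q(\chi^n1_a)-(\delta e_a^n,x-e_a^n).$$

For $b\le a$ and $0\le j\le N$, identity (15) gives

$$q(\chi^j1_b)-l_{a,n}(e_b^j)=\frac b2(\chi^j-\chi^n)^2+\frac{a-b}2(\chi^n)^2+N\rho^2(\eta_a^n-\eta_a^{n-1},\eta_b^j-\eta_a^n).$$

If $j\ne n$, the first term on the right is at least $c_N$ and the last is at least $-C_N\rho^2$. If $j=n$, the second term is at least $c_N(a-b)$ and, by (20), the last is at least $-C_N\rho^2(a-b)$. Fix $\rho>0$, depending only on $N$, so small that the right-hand side is always nonnegative and $|\delta e_a^n|\le1$.

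Let $l_0(y,\eta)=-\frac12\int_0^1y\le q(y)$, and let $\phi_b$ be the supremum of $l_0$ and of all $l_{a,n}$ with $a\ge b$. These functions are $1$-Lipschitz, vanish at $0$, and are nonincreasing in $b$. The function $l_{b,n}$ supports $\phi_b$ at $e_b^n$, so $e_b$ is the Euler solution for $\phi_b$.

Taking $b=a_0,\dots,a_M$, we find that the sum in the statement is at least $2M\rho^2\beta_N^2\,\Gamma_{2N-2}(1/(2M))$. This has the required order. $\square$

## 6. Lower bounds on the weight

### 6.1. From weights to variation

We begin with two observations, valid for both the flow and the Euler scheme.

First, given $\Lambda\ge1$ and a $\Lambda$-Lipschitz $\phi\in\mathcal C$, let

$$\phi^\sharp(x)=\max\{\phi(x),\,2\Lambda(|x|-2)\}.$$

This is a Lipschitz element of $\mathcal C$. It equals $\phi$ for $|x|\le4/3$, so by (4) it has the same trajectories. It equals $2\Lambda(|x|-2)$ for $|x|\ge4$. The truncation preserves order, and for two such energies

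$$|\phi^\sharp-\psi^\sharp|\le\min\{|\phi-\psi|,\,8\Lambda\}\quad\text{on }H.\tag{21}$$

Second, let $F$ satisfy (5) with $\varepsilon>0$, and suppose that some $z$ satisfies

$$F(z,\phi)\le F_*(\phi)+\varepsilon^2,\qquad F(z,\psi)\le F(z,\phi)+\varepsilon^2.\tag{22}$$

Applying (5) to both energies gives

$$\tfrac12\|u_\phi-u_\psi\|^2\le\|v_z-u_\phi\|^2+\|v_z-u_\psi\|^2\le F_*(\phi)-F_*(\psi)+5\varepsilon^2.$$

Now let $F$ satisfy (7) as well, as every primal principle of weight $W$ does. Let $\psi_0,\dots,\psi_M$ be truncations of $\Lambda$-Lipschitz energies such that each pair $(\psi_{k-1},\psi_k)$ satisfies (22) for some $z$. By (7) and (21), we have $F_*(\psi_0)-F_*(\psi_M)\le8\Lambda W$. Summing the last display gives

$$\frac12\sum_{k=1}^M\|u_{\psi_k}-u_{\psi_{k-1}}\|^2\le8\Lambda W+5M\varepsilon^2.\tag{23}$$

The same inequality holds for Euler solutions when $F$ has tolerance $\varepsilon$ for the Euler scheme.

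### 6.2. Primal principles

A primal functional is nondecreasing in the energy. Hence (22) can be fulfilled whenever $\psi\le\phi$. Thus (23) applies, with $\Lambda=1$, to the truncations of the sequences in Lemmas 5.1 and 5.3.

*End of the proof of Theorem 2.2.* Take $M=\lfloor\exp(c_1\varepsilon^{-1/2})\rfloor$. If the absolute constant $c_1$ is small enough, every squared increment in Lemma 5.1 is at least $12\varepsilon^2$. Then (23) gives $8W\ge M\varepsilon^2$, which is the lower bound for small $\varepsilon$. $\square$

*End of the proof of Theorem 2.3.* Take $M=\lfloor\varepsilon^{-2}\rfloor$ in Lemma 5.3. Then (23) gives $8W\ge c_N|\log\varepsilon|^{2N-2}-5$. A principle of tolerance $0$ has every positive tolerance, so its weight cannot be finite. $\square$

### 6.3. General functionals

*Proof of Theorem 2.4.* Monotonicity of $F$ is no longer available. Instead, we place each new Galerkin direction almost orthogonally to the set on which $F$ evaluates the energy.

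Take $M$ as in the proof of Theorem 2.2. Let $\Phi$, $H_k$, $f_k$ be as in Subsection 5.2, and put $\Lambda=1+8\sqrt{2M}$. Identify the Hilbert space on which $F$ is given with $H_0\oplus\ell^2$. We shall choose orthonormal vectors $g_1,\dots,g_M\in\ell^2$ one at a time. Once the first $k$ are known, define

$$P_k(x,y)=x+\sum_{j\le k}(y,g_j)f_j\in H_k,\qquad\psi_k=(\Phi\circ P_k)^\sharp\in\mathcal C.$$

The adjoint $P_k^*$ is an isometric embedding of $H_k$ which extends $P_{k-1}^*$, and the flow of $\psi_k$ is $P_k^*u_k$. The increments of these flows therefore have the same norms as in Lemma 5.1.

Suppose that $g_1,\dots,g_{k-1}$ have been chosen. Select $z$ with $F(z,\psi_{k-1})\le F_*(\psi_{k-1})+\varepsilon^2$. The linear functionals given by an orthonormal sequence tend to zero uniformly on the compact set $S_z$. We can thus choose a unit vector $g_k$, orthogonal to its predecessors, with

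$$W\Lambda\sup_{(x,y)\in S_z}|(y,g_k)|\le\varepsilon^2.$$

By (7) and (21), the pair $(\psi_{k-1},\psi_k)$ satisfies (22).

Inequality (23) now gives $8\Lambda W\ge M\varepsilon^2$. Hence $W\ge c\,\varepsilon^2\sqrt M$, and the assertion follows from the choice of $M$. $\square$
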